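# Safety of Analytic Control-Affine Systems under Sensor Spoofing Attacks: An Exact Criterion and a Four-Point Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a nonlinear system can be kept in every open safe set, from every compact subset of it and against every bounded disturbance, while an omniscient attacker controls $s$ of its $p$ sensors. We assume control-affine dynamics, analytic input fields and sensors, unconstrained inputs, an adjustable sampling time, and that any $p-s$ sensors observe the state through the input fields. The requirement can then be met if and only if the tuples of states that the attacker can keep simultaneously plausible carry no conserved quantity. This is a condition on ranks of Lie brackets. When it holds, we construct a safety filter that is always feasible, although it may never learn the state. We also prove that a Lie algebra of analytic vector fields with no conserved quantity on four points has none on any number of points. Consequently, if each sensor alone observes the state, the requirement can be met exactly when $s<\alpha p$, where $\alpha$ depends only on the input fields and is one of $0,\ 1/2,\ 2/3,\ 3/4,\ 1$. All five values occur.

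## I. Introduction

A safety filter relies on measurements to decide when to intervene. An attacker who rewrites some of them can present the filter with several explanations of the data, all consistent with the dynamics. A designer needs to know before deployment whether safety can still be guaranteed, and how many sensors may be lost.

For state reconstruction, the answer is well understood. The state of a linear system can be recovered under $s$ attacks exactly when the system remains observable after any $2s$ sensors are removed [2], [3]. Nonlinear secure estimators use the same redundancy [4], [5]. In particular, they need an intact majority.

Safety may need less, because one input can protect several plausible states. Tan, Ong, Tabuada, and Ames developed this idea for linear systems [6], [7] and for sampled-data nonlinear systems [1]. Their nonlinear filter imposes a barrier constraint at each plausible state. With exact observability, it is always feasible if any $2s$ sensors can be removed. If only $s$ can be removed, the guarantee assumes online feasibility, which they note is hard to verify in advance. Related work describes undetectable attacks on mobile robots [8] and on systems on Lie groups [9].

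In this work, we give an exact offline criterion for analytic control-affine systems with unconstrained inputs and adjustable sampling time. The requirement is that every open safe set be enforceable, from compact subsets, against every bounded disturbance. Observability is understood through the input fields, because a disturbance can cancel the drift. There are three main results.

- Under $s$-sparse observability, the only obstruction is a *conserved quantity*: a function of several confusable states that no input can change (Theorem 1).
- If the input fields conserve a function of some number of states, they conserve a function of four states (Theorem 2). This needs no controllability assumption and holds in every dimension.
- If each sensor alone observes the state, the threshold on the attacked fraction is $0$, $1/2$, $2/3$, $3/4$, or $1$. A plant that meets the requirement with three quarters of one sensor suite attacked meets it, against $s$ attacks, with every $s$-sparse observable suite (Theorem 3).

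Steering several states with one input is the subject of ensemble control, where finite ensembles are generically controllable [10]. Our criterion is strictly weaker than ensemble controllability. Theorem 2 has relatives in other settings. Products of flag varieties with finitely many orbits have at most three factors [11]. Double transitivity implies infinite transitivity for many algebraic automorphism groups [12]. Independence of a few solutions of an algebraic differential equation implies independence of any number [13]. To our knowledge, none of these covers arbitrary Lie algebras of analytic vector fields.

Our proofs borrow Guillemin's filtrations [14], a standard argument on locally finite elements (cf. [15, Ch. 3]), and the alternation of probing and control used in [16].

**Notation:** Let $[p]=\{1,\dots,p\}$. Tuples of states are bold, and the distance between tuples is the largest distance between corresponding entries. The open ball is $\mathbb B_r(\cdot)$, and $K_r$ is the closed $r$-neighborhood of a set $K$. A vector field acts on tuples by $v(\mathbf x)=(v(x_1),\dots,v(x_L))$. For a Lie algebra $\mathfrak g$ of vector fields, let $\mathfrak g(\mathbf x)=\{v(\mathbf x):v\in\mathfrak g\}$ and $\mathfrak g_x=\{v\in\mathfrak g:v(x)=0\}$. Analytic means real analytic.

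## II. Problem Formulation

### A. Control-affine systems under sensor attacks

Let $M$ be a connected open subset of $\mathbb R^n$. Some coordinates may be angles, in which case all balls are taken small enough to be Euclidean. Consider

$$
\dot x=f(x)+\sum_{j=1}^m u^jg_j(x)+w,\qquad y^i_k=c_i(x(kT))+e^i_k,\quad i\in[p]. \tag{1}
$$

The drift $f$ is locally Lipschitz. The input fields $g_j$ and the sensors $c_i$ are analytic. The input $u\in\mathbb R^m$ is constant on each interval $[kT,(k+1)T)$, and the disturbance is measurable with $\|w\|\le\bar w$. We write $\mathfrak g$ for the Lie algebra generated by $g_1,\dots,g_m$.

**Assumption 1** (Attack model). The attacker knows the state, the model, and the controller. It chooses $e_k^i$ freely on a fixed set of at most $s<p$ sensors. On the other sensors, $|e^i_k|\le\beta$.

### B. Safety requirement

**Definition 1** ($s$-Security). System (1) is *$s$-secure* if the following holds for $\beta=0$. For every open $\mathcal C\subseteq M$, compact $K\subset\mathcal C$, and $\bar w>0$, there are a sampling time $T$ and a causal output-feedback controller such that $x(t)\in\mathcal C$ for all $t\ge0$, all $x(0)\in K$, and all admissible disturbances and attacks.

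For a constraint function $h$, one may take $\mathcal C=\{h>0\}$. Safety is required between samples and from time zero. Our positive result will also tolerate some noise level $\beta>0$.

### C. Observability and confusable states

As in [17], write $x\sim_i x'$ if $c_i$ and all its iterated Lie derivatives along $g_1,\dots,g_m$ agree at $x$ and $x'$. By analyticity, this relation is preserved when both states follow the same input field.

**Definition 2** (Sparse observability). System (1) is *$r$-sparse observable* if $x=x'$ whenever $x\sim_ix'$ holds for at least $p-r$ sensors.

Unlike the notion in [1], this one lets the controller choose the exciting input and makes no use of the drift.

**Definition 3** (Confusion sets). A *hypothesis* is a set $\Gamma\subseteq[p]$ of $p-s$ sensors, presumed intact. The *confusion set* of a nonempty family $J$ of hypotheses is

$$
\mathcal V_J=\{\mathbf x\in M^J:\ x_\Gamma\sim_i x_{\Gamma'}\text{ for all }\Gamma,\Gamma'\in J,\ i\in\Gamma\cap\Gamma'\}.
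$$

## III. Conserved Quantities

We use two groups of classical facts.

**(F1)** Let a family of analytic vector fields generate a Lie algebra $\mathfrak l$. Its *orbits*, obtained by following the fields forward and backward, depend only on $\mathfrak l$. They are connected immersed analytic submanifolds with tangent space $\mathfrak l(x)$ at every point $x$ [18], [19]. In particular, $\dim\mathfrak l(x)$ is constant along an orbit.

**(F2)** The common zero set of any family of analytic functions is locally defined by finitely many of them [20]. A relatively compact semianalytic set is a finite disjoint union of connected analytic submanifolds, called strata, and those of top dimension can be taken open in the set [21].

In this section, $\mathcal V\subseteq M^L$ is a common zero set of analytic functions that is invariant under the input fields. Both $M^L$ and $\mathcal V_J$ are of this kind.

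**Definition 4** (Conserved quantity). A *conserved quantity on $\mathcal V$* is a pair $(S,I)$, where $S\subseteq\mathcal V$ is a nonempty embedded analytic submanifold and $I:S\to\mathbb R$ is analytic with nowhere vanishing differential, such that every $g_j$ is tangent to $S$ and $dI(g_j)=0$.

The last two properties then hold for every element of $\mathfrak g$. The basic example is $I=x_1-x_2$ for $\dot x=u$. The manifold $S$ may be small and of lower dimension than $\mathcal V$.

**Lemma 1.** *Let $R_d=\{\mathbf x\in\mathcal V:\dim\mathfrak g(\mathbf x)=d\}$. The following are equivalent.*

1. *$\mathcal V$ has no conserved quantity.*
2. *$\dim R_d\le d$ for every $d$.*
3. *For every open ball $U$ with compact closure in $M^L$, the set $\mathcal V\cap U$ is a finite union of orbits of $\mathfrak g|_U$.*
4. *For every smooth map $\psi$ from a manifold into $M^L$ with values in $\mathcal V$, we have $\operatorname{im}d\psi_z\subseteq\mathfrak g(\psi(z))$ for all $z$ in an open dense set.*

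*Proof.* Each $R_d$ is invariant by (F1) and semianalytic by (F2).

1) ⇒ 2). Suppose that $\dim R_d>d$. The points near which $R_d$ is an analytic submanifold of top dimension form a nonempty manifold. The flows preserve it, so $\mathfrak g$ is tangent to it and spans an involutive distribution of rank $d$. The Frobenius theorem gives a conserved quantity on a small open piece.

2) ⇒ 3). Stratify $R_d\cap U$. An orbit in this set has dimension $d$, so it meets a stratum of dimension $d$. Such a stratum is open in $R_d\cap U$, so every orbit meets it in an open subset. Being connected, the stratum lies in one orbit. Hence there are no more orbits than strata.

3) ⇒ 4). The set $\mathcal V$ is a countable union of compact sets, each contained in an embedded open piece of an orbit. By Baire's theorem, the interiors of their preimages under $\psi$ have dense union. On each such interior, $d\psi$ is tangent to the orbit.

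4) ⇒ 1). Given a conserved quantity $(S,I)$, apply 4) to the inclusion of $S$. At some point $T_{\mathbf x}S\subseteq\mathfrak g(\mathbf x)$, so $dI$ vanishes there, a contradiction. ∎

A disturbance can increase a conserved quantity, and the controller cannot undo the change. The next result turns this into an attack. It needs no observability assumption.

**Proposition 1.** *If some confusion set has a conserved quantity, then (1) is not $s$-secure. The failure occurs with a finite set $K$ and, if $n\ge2$, a connected safe set. If $f=0$, it occurs for every $\bar w>0$.*

*Proof.* Choose a minimal $J$ such that $\mathcal V_J$ has a conserved quantity $(S,I)$.

*A base point.* If $|J|\ge2$, apply Lemma 1(4) to each projection $S\to\mathcal V_{J\setminus\{\Gamma\}}$, and shrink $S$ so that the conclusions hold everywhere. Take $\zeta\in T_{\mathbf x}S$ with $dI(\zeta)=1$. Subtracting an element of $\mathfrak g(\mathbf x)$ gives a vector $\zeta^\Gamma\in T_{\mathbf x}S$ with $dI(\zeta^\Gamma)=1$ whose only nonzero entry is the one indexed by $\Gamma$. If $|J|=1$, such a vector exists trivially.

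It follows that no identity $x_\Gamma=x_{\Gamma'}$ with $\Gamma\ne\Gamma'$ holds on an open subset of $S$. Choose $\mathbf a\in S$ with distinct entries, normalize $I(\mathbf a)=0$, and extend $I$ smoothly to a neighborhood of $\mathbf a$ in $M^J$. The vectors $\zeta^\Gamma$ show that each partial gradient $\lambda_\Gamma=\nabla_{x_\Gamma}I(\mathbf a)$ is nonzero.

*The safe set.* Put $\chi_\Gamma(x)=\lambda_\Gamma^\top(x-a_\Gamma)+C\|x-a_\Gamma\|^2$. For large $C$ and small $\rho$, Taylor's formula gives

$$
I(\mathbf x)+\sum_{\Gamma}\|x_\Gamma-a_\Gamma\|^2\le\sum_\Gamma\chi_\Gamma(x_\Gamma)\qquad\text{on }\overline{\mathbb B}_\rho(\mathbf a). \tag{2}
$$

Decrease $\rho$ so that $S\cap\overline{\mathbb B}_\rho(\mathbf a)$ is compact, the balls $\overline{\mathbb B}_\rho(a_\Gamma)\subset M$ are disjoint, and $\rho<\|\lambda_\Gamma\|/(2C)$ for all $\Gamma$. Let $K=\{a_\Gamma:\Gamma\in J\}$, and let $\mathcal C$ be the complement in $M$ of the obstacles

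$$
\{x\in\overline{\mathbb B}_\rho(a_\Gamma):\chi_\Gamma(x)\ge\rho^2/|J|\},\qquad\Gamma\in J.
$$

From a safe point in one of the balls, the straight path toward the minimizer of $\chi_\Gamma$ leaves the ball safely. Thus $\mathcal C$ is connected when $n\ge2$.

*The attack.* Let $W$ be a smooth field on $S$ with $dI(W)=1$. Let $\bar w$ exceed the maximum of $\|f\|$ on the balls. Choose $\kappa>0$ such that $\|\kappa W_\Gamma(\mathbf x)-f(x_\Gamma)\|\le\bar w$ on $S\cap\overline{\mathbb B}_\rho(\mathbf a)$ for every $\Gamma$. Given any sampling time and controller, solve

$$
\dot{\mathbf x}=\sum_j u^jg_j(\mathbf x)+\kappa W(\mathbf x),\qquad\mathbf x(0)=\mathbf a,
$$

on $S$. Let sensor $i$ report $c_i(x_\Gamma)$ for any $\Gamma\in J$ containing $i$, and zero if there is none. This is well defined because $S\subseteq\mathcal V_J$. While $\mathbf x$ stays in the ball, each $x_\Gamma$ is a closed-loop trajectory of (1) with an admissible disturbance and an attack on $[p]\setminus\Gamma$.

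Since $I(\mathbf x(t))=\kappa t$, compactness forces $\mathbf x$ to reach the boundary of $\mathbb B_\rho(\mathbf a)$ in finite time. At that time, (2) gives $\sum_\Gamma\chi_\Gamma(x_\Gamma)\ge\rho^2$. Hence some $x_\Gamma$ is in an obstacle. ∎

## IV. An Always Feasible Secure Safety Filter

For the construction, assume that (1) is $s$-sparse observable and that no confusion set has a conserved quantity. Fix $K\subset\mathcal C$, a bound $\bar w$, and a bound $\bar u$ on the nominal input. Choose any $\rho>0$ with $K_{3\rho}\subset\mathcal C$.

A *word* is a finite sequence $\xi_1,\dots,\xi_N\in\mathbb R^m$. Its *ideal path* follows the fields $\sum_j\xi_k^jg_j$ in turn, each for one unit of time. Steering always refers to ideal paths. To *play* the word is to apply the inputs $\xi_k/T$ in $N$ consecutive sampling periods.

In the time variable $t/T$, a played word differs from its ideal dynamics by the term $T(f+w)$. Grönwall's inequality therefore gives the following for any finite set of words and all small $T$. If the ideal path stays in $K_{2\rho}$, then

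$$
\|\text{actual path}-\text{ideal path}\|\le C_0T, \tag{3}
$$

where $C_0$ does not depend on $T$, the initial state, or the disturbance.

We first construct words that return tuples to fixed reference points. For $J'\subseteq J$, write $\mathbf a_{J'}$ for the corresponding subtuple.

**Lemma 2** (Correction). *There are a finite set of triples $(J,\mathbf a,r)$, called anchors, a finite library of words, and $\eta>0$ with the following properties. Each anchor has $\mathbf a\in\mathcal V_J\cap K^J$ and $2\eta<r<\rho/3$. Moreover:*

1. *If $(J,\mathbf a,r)$ is an anchor, so is $(J',\mathbf a_{J'},r)$ for every nonempty $J'\subseteq J$.*
2. *Each $\mathbf z\in\mathcal V_J\cap(K_\eta)^J$ lies in $\mathbb B_r(\mathbf a)$ for some anchor $(J,\mathbf a,r)$.*
3. *For each anchor and each $\mathbf z\in\mathcal V_J\cap\overline{\mathbb B}_{3r}(\mathbf a)$, some library word steers all of $\mathbb B_\eta(\mathbf z)$ into $\mathbb B_r(\mathbf a)$ without leaving $\mathbb B_\rho(\mathbf a)$.*

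*Proof.* Fix $\mathbf a\in\mathcal V_J\cap K^J$. By Lemma 1(3), $\mathcal V_J\cap\mathbb B_\rho(\mathbf a)$ consists of finitely many local orbits. For all small $r$, the ball $\overline{\mathbb B}_{3r}(\mathbf a)$ meets only those with $\mathbf a$ in their closure. Every point of $\mathcal V_J\cap\overline{\mathbb B}_{3r}(\mathbf a)$ can then be steered into $\mathbb B_r(\mathbf a)$ within $\mathbb B_\rho(\mathbf a)$. Choose $r<\rho/3$ small enough for this to hold at every subtuple of $\mathbf a$ as well.

Cover each compact set $\mathcal V_J\cap K^J$ by finitely many of the balls $\mathbb B_r(\mathbf a)$, and add all subtuples. This gives 1). Compactness gives 2) for small $\eta$.

For a given anchor, the tuples that a given word steers as required form an open set. Finitely many such sets cover $\mathcal V_J\cap\overline{\mathbb B}_{3r}(\mathbf a)$. Taking $\eta$ below the Lebesgue numbers of these covers gives 3). ∎

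Next, we construct one small closed motion that locates the plausible states near a confusion set. For a word, let $\Phi_i(x)$ list the values of $c_i$ at integer times on the ideal path from $x$.

**Lemma 3** (Probing). *There are a word, called the probe, and $\beta>0$ with the following properties. The ideal path from each $x\in K_\rho$ stays within $\rho$ of $x$ and ends at $x$. Write $x\approx_ix'$ for $\|\Phi_i(x)-\Phi_i(x')\|_\infty\le4\beta$. Then:*

1. *If $x,x'\in K_\rho$ and $x\approx_ix'$ for all $i$ in some hypothesis, then $\|x-x'\|<\eta/3$.*
2. *If $\mathbf x\in(K_\rho)^J$ and $x_\Gamma\approx_ix_{\Gamma'}$ whenever $i\in\Gamma\cap\Gamma'$, then $\operatorname{dist}(\mathbf x,\mathcal V_J)<\eta/3$.*

*Proof.* Iterated Lie derivatives of $c_i$ are mixed partial derivatives at zero of $c_i(e^{t_kg_{j_k}}\cdots e^{t_1g_{j_1}}x)$. Thus, if $x\not\sim_ix'$, some word with arbitrarily small $\sum_k\|\xi_k\|$ gives different values of $c_i$ from $x$ and from $x'$. Take it small enough to move every point of $K_\rho$ by less than $\rho$, and follow it by its inverse. The resulting closed word also separates all nearby pairs.

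For each hypothesis, the pairs violating the conclusion of 1) form a compact set. Each is separated by a sensor in that hypothesis, by sparse observability. For each $J$, the tuples violating the conclusion of 2) also form a compact set. Each contains a pair separated by a shared sensor, by Definition 3.

Finitely many closed words therefore separate all these configurations. Concatenate them, and take $4\beta$ below the minimum separation, which is positive by compactness. ∎

Call a trajectory *$\Gamma$-plausible* if it starts in $K$, is driven by the applied input and an admissible disturbance, and matches all readings so far from the sensors in $\Gamma$ to within $\beta$. Let $X_\Gamma$ be the set of current states of these trajectories. Put

$$
J=\{\Gamma:X_\Gamma\ne\emptyset\},\qquad\mathbf X=\prod_{\Gamma\in J}X_\Gamma .
$$

The family $J$ can only shrink, and the true trajectory is always plausible. The filter repeats the following cycle.

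1. **Probe.** Play the probe.
2. **Correct.** If $\mathbf X\subseteq\mathbb B_{2r}(\mathbf a)$ for some anchor $(J,\mathbf a,r)$, skip this step. Otherwise, play a library word that, for some anchor, steers $\mathbf X$ into $\mathbb B_r(\mathbf a)$ within $\mathbb B_\rho(\mathbf a)$.
3. **Pass.** Apply the nominal input for $\lfloor\tau/T\rfloor$ periods.

**Proposition 2.** *There are $\tau,T_0>0$ such that the following hold for every $T\le T_0$, every $x(0)\in K$, every nominal input bounded by $\bar u$, and all admissible disturbances and attacks, with the noise level $\beta$ of Lemma 3.*

1. *Step 2 is always feasible, and $x(t)\in\mathcal C$ for all $t\ge0$.*
2. *No correction occurs in a cycle that starts with all plausible states in $K$.*
3. *The nominal input is overridden during a fraction $O(T)$ of each cycle. The probe moves the state by less than $2\rho$ and returns it to within $O(T)$.*

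*Proof.* Choose $\tau$ so that, under inputs bounded by $\bar u$, trajectories from $K_\rho$ move less than $\eta$ in time $\tau$. Choose $T_0\le\tau$ so that, for the probe and the library, the error (3) is below $\eta/3$ and changes each $c_i$ by at most $\beta$.

We show by induction that each cycle starts in one of two cases:

- (a) all plausible states lie in $K$;
- (b) $\mathbf X\subseteq\mathbb B_{2r+\eta}(\mathbf a)$ for some anchor $(J,\mathbf a,r)$.

Case (a) holds initially. By Lemma 2(1), an inclusion in a ball around an anchor survives the loss of hypotheses. In either case, all plausible states start in $K_\rho$, so they stay in $K_{3\rho}$ during the probe.

Let $J$ be the family surviving the probe. For each $\Gamma\in J$, select a $\Gamma$-plausible trajectory, and let $x_\Gamma$ be its state when the probe began. The readings of each sensor $i\in\Gamma$ are within $2\beta$ of $\Phi_i(x_\Gamma)$. Lemma 3(2) thus gives $\mathbf z\in\mathcal V_J$ with $\|\mathbf z-\mathbf x\|<\eta/3$.

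By Lemma 3(1), every other $\Gamma$-plausible trajectory began the probe within $\eta/3$ of $x_\Gamma$. By (3), it ends within $\eta/3$ of where it began. Hence, after the probe,

$$
\mathbf X\subseteq\mathbb B_\eta(\mathbf z). \tag{4}
$$

In case (a), Lemma 2(2) and (4) give $\mathbf X\subseteq\mathbb B_{2r}(\mathbf a)$ for some anchor, so Step 2 is skipped. This proves 2). In case (b), we have $\|\mathbf z-\mathbf a_J\|<2r+4\eta/3<3r$. Lemma 2(3) and (4) then supply the word required in Step 2.

By (3), any correction keeps all plausible trajectories in $K_{2\rho}$ and ends with $\mathbf X\subseteq\mathbb B_{2r}(\mathbf a)$ for its anchor. Step 3 moves each trajectory by less than $\eta$, so the next cycle starts in case (b). All plausible trajectories remain in $K_{3\rho}\subset\mathcal C$, which proves 1). Statement 3) follows from (3), since the words and $\tau$ do not depend on $T$. ∎

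We can now state the first main result.

**Theorem 1** (Exact criterion). *Suppose that (1) is $s$-sparse observable. The following are equivalent.*

1. *System (1) is $s$-secure.*
2. *No confusion set has a conserved quantity.*
3. *For every nonempty family $J$ of hypotheses and every $d$,*
$$
\dim\{\mathbf x\in\mathcal V_J:\dim\mathfrak g(\mathbf x)=d\}\le d. \tag{5}
$$

*Proof.* Proposition 1 gives 1) ⇒ 2), and Proposition 2 gives the converse. Lemma 1 gives 2) ⇔ 3). ∎

The criterion is especially simple for invariant kinematics on Lie groups, such as single integrators and unicycles. For them, a local form of $2s$-sparse observability is exactly what is needed.

**Corollary 1.** *Suppose that (1) is $s$-sparse observable and $\dim\mathfrak g=\dim\mathfrak g(x)=n$ for all $x$. Then (1) is $s$-secure if and only if $2s<p$ and, for every set $\Lambda$ of $p-2s$ sensors, the classes of the relation $\bigcap_{i\in\Lambda}\sim_i$ are discrete.*

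*Proof.* The rank is $n$ at every tuple, so (5) reads $\dim\mathcal V_J\le n$. If $2s\ge p$, two disjoint hypotheses give $\mathcal V_J=M^2$, and (5) fails.

Let $2s<p$. Any two hypotheses share at least $p-2s$ sensors. If all classes are discrete, a coordinate projection $\mathcal V_J\to M$ has discrete fibers, so $\dim\mathcal V_J\le n$.

If a class is not discrete, it contains a regular curve $x(t)$ by (F2). Choose hypotheses with $\Gamma\cap\Gamma'=\Lambda$. The curve $(x(0),x(t))$ in $\mathcal V_{\{\Gamma,\Gamma'\}}$ violates Lemma 1(4), because $\mathfrak g_{x(0)}=0$. ∎

**Remark 1.** The filter uses the full measurement history and short inputs of size $O(1/T)$. Its words and margins come from compactness, and we claim no bound on their size or computational cost. Proposition 1 applies to all controllers, including those with bounded inputs.

## V. The Four-Point Theorem

As $s/p$ approaches one, (5) involves arbitrarily many unrelated states. One might expect a new obstruction at every tuple length. We show that on the full products $M^L$, an obstruction appears by length four or never appears.

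**Definition 5** (Flexibility). A subalgebra $\mathfrak h$ of finite codimension in a real Lie algebra $\mathfrak g$ is *flexible* if, for all subalgebras $\mathfrak h\subseteq\mathfrak k\subsetneq\mathfrak l\subseteq\mathfrak g$, no ideal of $\mathfrak l$ of finite codimension is contained in $\mathfrak k$.

For $\mathfrak h=\mathfrak g_y$, this says roughly that no layer of the motion near $y$ is governed by a finite-dimensional Lie group.

**Lemma 4.** *If $M^4$ has no conserved quantity, then $\mathfrak g_y$ is flexible for every $y\in M$.*

*Proof.* Suppose that $\mathfrak g_y\subseteq\mathfrak k\subsetneq\mathfrak l$ violates flexibility. Let $\mathfrak n$ be the largest ideal of $\mathfrak l$ contained in $\mathfrak k$. Then $\mathfrak q=\mathfrak l/\mathfrak n$ is finite-dimensional. It acts faithfully and transitively by analytic fields on a connected local homogeneous space $P$ of positive dimension, with isotropy $\mathfrak k/\mathfrak n$ at a point $o$.

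*Step 1: an obstruction on $P$.* We claim that every nonempty open subset of $P$ contains points $z_1,z_2,z_3$ and a curve $z(t)$ such that

$$
v\in\mathfrak q,\ \ v(z_1)=v(z_2)=v(z_3)=0\quad\Longrightarrow\quad v(z(t))\ne\dot z(t)\ \text{ for all }t. \tag{6}
$$

Suppose first that $\mathfrak q$ is compact semisimple. An invariant inner product on $\mathfrak q$ induces an invariant metric on $P$. Take a nonconstant geodesic $z(t)$ and $z_1=z_2=z_3=z(0)$. For a Killing field $v$, the product $\langle v,\dot z\rangle$ is constant along the geodesic, which gives (6).

In every other case, $\mathfrak q$ contains an element $a\ne0$ with $(\operatorname{ad}a)^3=0$. If $\mathfrak q$ is not semisimple, take $a$ in a nonzero abelian ideal. If it is semisimple and noncompact, take $a$ in the root space of a longest restricted root $\theta$ [22, Ch. VI]. Indeed, $\|\mu+3\theta\|>\|\theta\|$ whenever $\mu$ is a restricted root or zero.

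By faithfulness and analyticity, $a$ has a nonconstant integral curve $z(t)$ in the given open set. The pullback of $v(z(t))$ along the flow is $(e^{t\operatorname{ad}a}v)(z(0))$, a polynomial in $t$ of degree at most two. If $v$ vanishes at three distinct points of the curve, it therefore vanishes on the whole curve. This gives (6).

*Step 2: transfer to $M$.* Let $\mathfrak l$ act on $M\times P$, and let $N$ be the orbit through $(y,o)$. Fix $(x,z)\in N$. The elements of $\mathfrak l$ vanishing at $(y,o)$ form $\mathfrak g_y$. By (F1), those vanishing at $(x,z)$ have the same codimension in $\mathfrak g$ as $\mathfrak g_y$. So does $\mathfrak g_x$, because $x$ lies in the $\mathfrak g$-orbit of $y$. The first of these spaces is contained in $\mathfrak g_x$, so they coincide:

$$
v\in\mathfrak g,\ \ v(x)=0\quad\Longrightarrow\quad v\in\mathfrak l,\ \ v(z)=0. \tag{7}
$$

The projection $N\to P$ is a submersion. Apply Step 1 in its image. Lift the three points to $(x_i,z_i)\in N$ and a short piece of the curve to $(x(t),z(t))\in N$.

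Apply Lemma 1(4) to the curve $(x_1,x_2,x_3,x(t))$ in $M^4$. It gives a time $t$ and $v\in\mathfrak g$ with $v(x_i)=0$ for $i=1,2,3$ and $v(x(t))=\dot x(t)$. By (7), $v\in\mathfrak l$ and $v(z_i)=0$. The tangent vector $(\dot x(t),\dot z(t))$ is the value of some $v'\in\mathfrak l$. Applying (7) to $v-v'$ gives $v(z(t))=\dot z(t)$, contradicting (6). ∎

The next two lemmas hold in any real Lie algebra $\mathfrak g$. For a subalgebra $\mathfrak a$ of finite codimension, define, as in [14],

$$
\mathfrak a^0=\mathfrak a,\qquad\mathfrak a^{k+1}=\{v\in\mathfrak a^k:[\mathfrak g,v]\subseteq\mathfrak a^k\}.
$$

By induction and the Jacobi identity, each $\mathfrak a^k$ is an ideal of $\mathfrak a$. Each has finite codimension, since $\mathfrak a^{k+1}$ is the kernel of the bracket map $\mathfrak a^k\to\operatorname{Hom}(\mathfrak g/\mathfrak a,\mathfrak g/\mathfrak a^k)$. The construction preserves inclusions, and $(\mathfrak a^k)^j=\mathfrak a^{k+j}$.

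**Lemma 5.** *Let $\mathfrak h$ be flexible and let $\mathfrak a$ be a subalgebra of finite codimension. Then $\mathfrak h+\mathfrak a$ is a subalgebra, and it equals $\mathfrak h+\mathfrak a^k$ for every $k$.*

*Proof.* The decreasing spaces $\mathfrak h+\mathfrak a^k$ equal a fixed space $\mathfrak k$ for all $k\ge k_0$. This is a subalgebra, because

$$
[\mathfrak h+\mathfrak a^{k+1},\mathfrak h+\mathfrak a^{k+1}]\subseteq\mathfrak h+\mathfrak a^k.
$$

It suffices to prove that $\mathfrak a\subseteq\mathfrak k$.

Let $E_j=(\mathfrak g/\mathfrak k^j)^*$ and $E=\bigcup_jE_j$. Since $[\mathfrak g,\mathfrak k^{j+1}]\subseteq\mathfrak k^j$, the completion $\hat{\mathfrak g}=\varprojlim\mathfrak g/\mathfrak k^j=E^*$ is a Lie algebra, with a coadjoint action on $E$. Call $v\in\hat{\mathfrak g}$ *locally finite* if every element of $E$ lies in a finite-dimensional $v$-invariant subspace.

Elements of the completed subalgebra $\hat{\mathfrak k}=E_0^\perp$ are locally finite, since they preserve each $E_j$. Images of elements of $\mathfrak a$ are also locally finite. Indeed, $E_j$ annihilates $\mathfrak a^{k_0+j}\subseteq\mathfrak k^j$, which is $\mathfrak a$-invariant and has finite codimension.

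Let $\mathfrak f$ be the span of all locally finite elements. It contains $\hat{\mathfrak k}$, so it is closed. For locally finite $v$, exponentiating on $E$ and transposing defines $e^{t\operatorname{ad}v}$ on $\hat{\mathfrak g}$. This map is an automorphism. To see this, pair

$$
e^{-t\operatorname{ad}v}[e^{t\operatorname{ad}v}v',e^{t\operatorname{ad}v}v'']
$$

with an element of $E$. The result involves only finite-dimensional quotients, and its derivative in $t$ is zero by the Jacobi identity. The automorphism conjugates the actions on $E$, so it preserves local finiteness and hence $\mathfrak f$. Differentiating at $t=0$ gives $[v,\mathfrak f]\subseteq\mathfrak f$. Thus $\mathfrak f$ is a subalgebra.

Choose locally finite elements $v_1,\dots,v_d$ that form a basis of $\mathfrak f/\hat{\mathfrak k}$. By the Poincaré–Birkhoff–Witt theorem, the $\mathfrak f$-module generated by $E_0$ is

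$$
F=\mathbb R[v_1]\cdots\mathbb R[v_d]\,E_0,
$$

which is finite-dimensional. Let $\mathfrak l\supseteq\mathfrak k+\mathfrak a$ be the preimage of $\mathfrak f$ in $\mathfrak g$. The annihilator of $F$ in $\mathfrak g$ lies in $\mathfrak k$, has finite codimension, and is an ideal of $\mathfrak l$. Flexibility forces $\mathfrak l=\mathfrak k$, so $\mathfrak a\subseteq\mathfrak k$. ∎

**Lemma 6** (Distributivity). *If $\mathfrak h$ is flexible and $\mathfrak a_1,\dots,\mathfrak a_l$ are subalgebras of finite codimension, then*

$$
\bigcap_j(\mathfrak h+\mathfrak a_j)=\mathfrak h+\bigcap_j\mathfrak a_j .
$$

*Proof.* By induction, it suffices to treat two subalgebras $\mathfrak a,\mathfrak b$. By Lemma 5, $\mathfrak l=(\mathfrak h+\mathfrak a)\cap(\mathfrak h+\mathfrak b)$ is a subalgebra. Replace $\mathfrak g,\mathfrak a,\mathfrak b$ by $\mathfrak l,\mathfrak a\cap\mathfrak l,\mathfrak b\cap\mathfrak l$. This preserves $\mathfrak a\cap\mathfrak b$ and the flexibility of $\mathfrak h$, and now $\mathfrak g=\mathfrak h+\mathfrak a=\mathfrak h+\mathfrak b$.

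Apply Lemma 5 in this new algebra. It shows that $\mathfrak k=\mathfrak h+(\mathfrak a\cap\mathfrak b)$ is a subalgebra and that $\mathfrak g=\mathfrak k+\mathfrak a^2=\mathfrak k+\mathfrak b^1$. For $v\in\mathfrak a^1\cap\mathfrak k$,

$$
[\mathfrak g,v]=[\mathfrak k,v]+[\mathfrak b^1,v]\subseteq\mathfrak k+(\mathfrak a\cap\mathfrak b)=\mathfrak k.
$$

Hence $\mathfrak a^1\cap\mathfrak k\subseteq\mathfrak k^1$. It follows that

$$
[\mathfrak g,\mathfrak k^1]=[\mathfrak k,\mathfrak k^1]+[\mathfrak a^2,\mathfrak k^1]\subseteq\mathfrak k^1+(\mathfrak a^1\cap\mathfrak k)=\mathfrak k^1.
$$

Thus $\mathfrak k$ contains an ideal of $\mathfrak g$ of finite codimension. Flexibility gives $\mathfrak k=\mathfrak g$. ∎

**Theorem 2** (Four-point theorem). *For any analytic fields $g_1,\dots,g_m$, the following are equivalent.*

1. *$M^4$ has no conserved quantity.*
2. *$M^2$ has no conserved quantity, and every $\mathfrak g_y$ is flexible.*
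3. *$M^L$ has no conserved quantity for any $L$.*

*Proof.* A conserved quantity $(S,I)$ on $M^L$ gives one on $M^{L+1}$, defined on $S\times M$. With Lemma 4, this proves 1) ⇒ 2). The implication 3) ⇒ 1) is immediate.

Assume 2), and suppose that $(S,I)$ is a conserved quantity on $M^L$. Apply Lemma 1(4) to all maps $\mathbf x\mapsto(x_i,x_j)$ from $S$ to $M^2$, including those with $i=j$. We obtain $\mathbf x\in S$ such that, for every $\zeta\in T_{\mathbf x}S$,

$$
(\zeta_i,\zeta_j)\in\mathfrak g(x_i,x_j)\qquad\text{for all }i,j. \tag{8}
$$

We show that (8) implies $\zeta\in\mathfrak g(\mathbf x)$, by removing the entries of $\zeta$ one at a time. Subtracting an element of $\mathfrak g(\mathbf x)$ preserves (8), and the first entry can be removed directly.

Suppose that $\zeta_1=\dots=\zeta_{l-1}=0$. For each $j<l$, (8) gives $v_j\in\mathfrak g_{x_j}$ with $v_j(x_l)=\zeta_l$. Since $v_1-v_j\in\mathfrak g_{x_l}$, Lemma 6 yields

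$$
v_1\in\bigcap_{j<l}(\mathfrak g_{x_l}+\mathfrak g_{x_j})=\mathfrak g_{x_l}+\bigcap_{j<l}\mathfrak g_{x_j}.
$$

So some element of $\mathfrak g$ vanishes at $x_1,\dots,x_{l-1}$ and equals $\zeta_l$ at $x_l$. Subtracting it removes the next entry.

We conclude that $T_{\mathbf x}S\subseteq\mathfrak g(\mathbf x)$. Then $dI$ vanishes at $\mathbf x$, a contradiction. ∎

Let $\nu$ be the supremum of the integers $L$ for which $M^L$ has no conserved quantity, with $\nu=0$ if $M$ itself has one. Define the *attack threshold* $\alpha=\nu/(\nu+1)$, with $\alpha=1$ if $\nu=\infty$. It depends only on the input fields. If their brackets span every tangent space, then $\alpha\ge1/2$.

**Theorem 3** (Attack tolerance). *For system (1),*

$$
\alpha\in\left\{0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ 1\right\},
$$

*and the following hold.*

1. *For any analytic sensors, $s$-security implies $s<\alpha p$.*
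2. *If each sensor alone observes the state, that is, (1) is $(p-1)$-sparse observable, then (1) is $s$-secure if and only if $s<\alpha p$.*
3. *If $\alpha=1$, then $s$-sparse observability implies $s$-security. This applies whenever the plant is $s_0$-secure for some suite of $p_0$ analytic sensors with $s_0\ge3p_0/4$.*

*Proof.* Theorem 2 gives $\nu\in\{0,1,2,3,\infty\}$. The largest number of pairwise disjoint hypotheses is $L=\lfloor p/(p-s)\rfloor$; a similar count appears in [7]. Note that $L\le\nu$ if and only if $s<\alpha p$.

For $L$ disjoint hypotheses, $\mathcal V_J=M^L$. Proposition 1 then proves 1).

Under the assumption of 2), intersecting hypotheses must have equal states. Thus $\mathcal V_J$ is a diagonal copy of $M^{L'}$, where $L'$ is the number of components of the intersection graph of $J$. Hypotheses from different components are disjoint, so $L'\le L$. Theorem 1 and 1) now give 2).

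If $\alpha=1$, no product $M^{|J|}$ has a conserved quantity, so no $\mathcal V_J$ has one, and Theorem 1 applies. Finally, $s_0$-security with $s_0\ge3p_0/4$ gives $\alpha>3/4$ by 1), and hence $\alpha=1$. ∎

## VI. Examples

### A. Every threshold occurs

Consider

$$
\dot x=u^1+u^2x^k+w,\qquad c_i(x)=x,\qquad x\in\mathbb R.
$$

The identity $[x^a\partial,x^b\partial]=(b-a)x^{a+b-1}\partial$ shows that $\mathfrak g$ consists of the polynomial fields of degree at most $k$ if $k\le2$, and of all polynomial fields if $k\ge3$. By Lagrange interpolation, the rank at a tuple with $l$ distinct entries is $\min(l,\dim\mathfrak g)$. Lemma 1(2) then gives $\nu=\dim\mathfrak g$.

| $k$ | First conserved quantity | $\alpha$ | Attacks tolerated for $p=12$ |
|---|---|---|---|
| $0$ | difference of two states | $1/2$ | 5 |
| $1$ | $(x_3-x_1)/(x_2-x_1)$ | $2/3$ | 7 |
| $2$ | cross-ratio of four states | $3/4$ | 8 |
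| $\ge3$ | none | $1$ | 11 |

For $k=3$, the function $u^1+u^2x^3$ is monotone in $x$. No held input pushes three ordered states right, left, and right. One-step barrier constraints can therefore conflict even though the system is secure, which is why the filter uses words.

Two independently actuated copies of the system with $k=3$ also have $\alpha=1$, by the same interpolation count in each coordinate. Yet no input separates a shared coordinate of two states. Security thus does not require controllability of pairs.

The double integrator has $\alpha=0$, since its input field conserves position. Even without attacks, it cannot be held near a state with nonzero velocity. Our results do not decide which particular safe sets such a system can enforce.

### B. The unicycle

The unicycle with position $q$ and heading $\theta$ has $\mathfrak g=\mathfrak{se}(2)$, so $\alpha=1/2$. The example in [1] uses five sensors: two position coordinates, range, bearing, and heading. It takes $s=2$ and the safe band $|q_2|\le3$.

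The hypotheses {position coordinates, heading} and {range, bearing, heading} share only the heading sensor. For two states with equal headings, $q_2-q_2'$ is conserved. Now allow a persistent disturbance. Start both trajectories at the same state and disturb their second coordinates by $+\bar w$ and $-\bar w$. As in Proposition 1, both explain the same readings, while their separation is $2\bar wt$. Hence no controller can guarantee the band beyond time $3/\bar w$. With such a disturbance, the feasibility assumption in [1] cannot be removed by a better filter.

### C. A unicycle with steering bias

Consider instead, with an additive disturbance as in (1),

$$
\dot q=u^1(\cos\theta,\sin\theta),\qquad\dot\theta=u^2+u^1b(q).
$$

Assume that $b$ is analytic and is preserved by no nontrivial element of $SE(2)$. One choice is $b=q_1+q_2^2$. We show that **any $p$ nonconstant analytic sensors make this system $(p-1)$-secure.**

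Identify $M$ with $SE(2)$, and let $X,Y,V$ be the left-invariant forward, lateral, and turning fields. The input fields are $g_1=X+bV$ and $g_2=V$. Since $[V,g_1]=Y$ and $[V,Y]=-X$, the algebra $\mathfrak g$ contains $X,Y,V$, and $bV$.

*Pairs.* The fields $X,Y,V$ move transitively along the fibers of $\pi(x,x')=x'x^{-1}$. Their flows preserve $\pi$ and the $\mathfrak g$-orbits, so $d\pi(\mathfrak g(x,\gamma x))$ does not depend on $x$. At $(x,\gamma x)$, the field $bV$ projects to

$$
\big(b(\gamma q)-b(q)\big)\,\gamma\,\Omega_q,
$$

where $\Omega_q\in\mathfrak{se}(2)$ is the infinitesimal rotation about the position $q$ of $x$. For $\gamma\ne\mathrm{id}$, the coefficient is nonzero on a nonempty open set of positions, and the corresponding $\Omega_q$ span $\mathfrak{se}(2)$. Thus the rank is six at every pair of distinct states. It is three on the diagonal, so $M^2$ has no conserved quantity.

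*Flexibility.* Let $\mathfrak k\supsetneq\mathfrak g_y$ be a subalgebra. Its orbit through $y$ contains a point $y'\ne y$, where $\mathfrak g_y$ already spans the tangent space. By (F1), $\dim\mathfrak k(y)=3$, so $\mathfrak k=\mathfrak g$. It remains to exclude an ideal of $\mathfrak g$ of finite codimension inside $\mathfrak g_y$.

The elements of such an ideal vanish to infinite order at $y$, so the ideal is zero. However, $\mathfrak g$ is infinite-dimensional: the fields $(\operatorname{ad}bV)^kX$ have the linearly independent position components $b^k\partial_\theta^k(\cos\theta,\sin\theta)$. Hence $\mathfrak g_y$ is flexible, and Theorem 2 gives $\alpha=1$.

*Observability.* The pairs of distinct states form a connected set of full rank, and hence one orbit. If $x\sim_ix'$ held for one such pair, it would hold for all of them, and $c_i$ would be constant. So each sensor observes the state, and Theorem 3 proves the claim.

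The last intact sensor is needed. If all sensors report zero, the input is the same for every initial state. The input fields are divergence-free, while the disturbance $w=(\epsilon q_1,0,0)$ expands volume by $e^{\epsilon t}$. For small $\epsilon>0$, this disturbance is admissible on a given bounded safe set, and it drives some point of any initial set of positive volume out of it.

## VII. Conclusion

For analytic, $s$-sparse observable control-affine systems with unconstrained inputs and adjustable sampling, conserved quantities among confusable states are the only obstruction to enforcing every safe set against every bounded disturbance. Without them, an always feasible filter exists and need not identify the state. When each sensor observes the state, the four-point theorem leaves five possible thresholds on the attacked fraction. Exact criteria for a prescribed safe set with bounded inputs, or with a drift that dominates the disturbance, are not addressed here.
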